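\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Short Proof of the Local Convergence Rate of Chebyshev Inertial Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is presented for the theorem of Wadayama and Takabe on the local convergence rate of the Chebyshev inertial iteration. The rate is read off from the factorization of $u^{2T}+1$, and the nonlinearity is handled by one application of the chain rule. No property of Chebyshev polynomials is needed. The original statement bounds a limit that need not exist. We prove it, with equality, whenever the limit exists, and we determine the upper limit in all cases. The upper limit obeys the stated bound if the Jacobian is symmetric. For an arbitrary Jacobian with real eigenvalues, it obeys the bound up to a factor polynomial in the number of periods, so the convergence rate is unchanged. An example shows that this factor cannot be replaced by a constant.
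\end{abstract}

\section{Introduction}

A {\em fixed-point iteration}
\begin{equation}
x^{(k+1)} = f(x^{(k)}), \quad k = 0,1,2,\ldots
\end{equation}
converges slowly when the Jacobian $J^*$ of $f$ at the fixed point $x^*$ has an eigenvalue close to one. This happens for the Jacobi method and for proximal gradient methods on ill-conditioned problems. The {\em Chebyshev inertial iteration} of Wadayama and Takabe \cite{WT} is a remedy that rescales the updates by a sequence of factors with period $T$.

Their main result \cite[Theorem 1]{WT} concerns a differentiable, locally contracting map $f$ for which $J^*$ has only real eigenvalues. Let $a$ and $b$ be the smallest and largest eigenvalues of $I-J^*$, and put
\begin{equation}\label{eq:s}
s := \sech\left(T\cosh^{-1}\frac{b+a}{b-a}\right).
\end{equation}
The result states that the rescaled iteration satisfies
\begin{equation}\label{eq:claim}
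\lim_{x^{(0)}\to x^*}\frac{\|x^{(\ell T)}-x^*\|}{\|x^{(0)}-x^*\|}\le s^\ell,
\quad \ell=1,2,\ldots,
\end{equation}
in the Euclidean norm.

In this paper, we give a proof that works directly with the factors. In suitable variables, one period multiplies each eigenvector of the linearized problem by
\[
\prod_{k=0}^{T-1}\frac{\cos\phi+\cos\theta_k}{\cosh\alpha+\cos\theta_k}
=\frac{\cos T\phi}{\cosh T\alpha}.
\]
The numerator and the denominator are two values of the same elementary product, and the right-hand side is at most $\sech T\alpha=s$ in absolute value. The whole proof consists of Appendices A and B.

The statement (\ref{eq:claim}) needs a correction, because the ratio usually depends on the direction from which $x^{(0)}$ approaches $x^*$. Under the hypotheses of \cite{WT}, we prove (\ref{eq:claim}) whenever its left-hand side exists. The {\em worst-case form} of (\ref{eq:claim}), with $\limsup$ in place of $\lim$, is false in general (Section~\ref{sec:ex}). We determine exactly when it holds, and we show that it always holds up to a factor polynomial in $\ell$.

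\section{Chebyshev Inertial Iterations}

\subsection{Inertial iteration}

Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be differentiable at a fixed point $x^*$, with Jacobian $J^*$, and let $B:=I-J^*$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. Our only further assumption is the following.
\begin{itemize}
\item[(H)] The eigenvalues of $B$ are real, and their minimum $a$ and maximum $b$ satisfy $0\le a<b$.
\end{itemize}

This covers the setting of \cite{WT}. The condition $a\ne b$ is needed there for (\ref{eq:s}) to be defined. Local contraction means that $\|f(x)-f(y)\|<\|x-y\|$ for distinct $x,y$ near $x^*$. Taking $y=x^*$, $x=x^*+\delta v$ and $\delta\to0$ gives $\|J^*v\|\le\|v\|$, hence $a\ge0$. The value $a=0$ can occur, as $f(x)=(\tanh x_1,0)^\top$ shows, and so we allow it.

Given real {\em inertial factors} $\omega_k$ with $\omega_{k+T}=\omega_k$, the {\em inertial iteration} is $x^{(k+1)}=S^{(k)}(x^{(k)})$, where
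\begin{equation}
S^{(k)}(x):=(1-\omega_k)x+\omega_k f(x).
\end{equation}
For $x^{(0)}\ne x^*$, the error ratio after $\ell$ periods is denoted by
\begin{equation}
R_\ell(x^{(0)}):=\frac{\|x^{(\ell T)}-x^*\|}{\|x^{(0)}-x^*\|}.
\end{equation}
Upper and lower limits of $R_\ell$ are taken as $x^{(0)}\to x^*$.

\subsection{Chebyshev inertial factors}

Put $\lambda_\pm:=(b\pm a)/2$ and choose $\alpha\ge0$ with $\cosh\alpha=\lambda_+/\lambda_-$, so that $s=\sech T\alpha$. For $0\le k<T$, let $\theta_k:=(2k+1)\pi/(2T)$. From now on we use the factors of \cite{WT}, which are given by
\begin{equation}\label{eq:omega}
\omega_k^{-1}:=\lambda_++\lambda_-\cos\theta_k
=\lambda_-(\cosh\alpha+\cos\theta_k).
\end{equation}
These numbers are positive since $0<\theta_k<\pi$. One period of the linearized iteration is described by
\begin{equation}
\beta(\lambda):=\prod_{k=0}^{T-1}(1-\omega_k\lambda),\qquad P:=\beta(B).
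\end{equation}
The next lemma evaluates $\beta$ on $[a,b]$. The formula is classical, and Appendix A derives it from scratch.

\begin{lemma}\label{lem}
For every real $\phi$,
\begin{equation}\label{eq:beta}
\beta(\lambda_+-\lambda_-\cos\phi)=s\cos T\phi .
\end{equation}
In particular, $|\beta|\le s$ on $[a,b]$ and $\beta(a)=s$.
\end{lemma}

\subsection{Local convergence rate}

We can now state the main result, which is proved in Appendix B.

\begin{theorem}\label{thm}
Assume (H). For every $\ell\ge1$,
\begin{equation}\label{eq:exact}
\liminf R_\ell\le s^\ell\le\limsup R_\ell=\|P^\ell\|.
\end{equation}
Moreover, $\rho(P)=s$ and
\begin{equation}\label{eq:poly}
\|P^\ell\|\le(1+\nu\ell)^{n-1}s^\ell,
\end{equation}
where $\nu\ge0$ does not depend on $\ell$, and $\nu=0$ if $J^*$ is symmetric.
\end{theorem}

The theorem settles both readings of (\ref{eq:claim}). If the limit exists, then (\ref{eq:exact}) shows that it equals $s^\ell$. This proves (\ref{eq:claim}) as printed, although existence is restrictive: it requires $\|P^\ell v\|$ to be the same for all unit vectors $v$.

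The worst-case form holds for a given $\ell$ if and only if $\|P^\ell\|=s^\ell$. Since $\|P^\ell\|\le\|P\|^\ell$, it holds for all $\ell$ if and only if $\|P\|=\rho(P)$. This equality is true for symmetric $J^*$. The proof in \cite[Appendix C]{WT} uses it for every $J^*$ with real eigenvalues, and in that generality it can fail.

\subsection{Acceleration of convergence}

The polynomial factor in (\ref{eq:poly}) does not affect the rate per step, $q_{CI}(T):=s^{1/T}$, which is less than one when $a>0$. Appendix C deduces the following bound along the whole orbit.

\begin{corollary}\label{cor}
Assume (H), and let $q_{CI}(T)<q<1$. There are $K,\epsilon>0$ such that $\|x^{(0)}-x^*\|\le\epsilon$ implies
\begin{equation}
\|x^{(k)}-x^*\|\le Kq^k\|x^{(0)}-x^*\|\quad\text{for all }k\ge0.
\end{equation}
\end{corollary}

Convexity of $t\mapsto t^T$ on $(0,\infty)$ gives $\cosh T\alpha\ge(\cosh\alpha)^T$, so $q_{CI}(T)\le(b-a)/(b+a)$. In the case $0<a<b=1$ examined in \cite{WT}, this is smaller than the rate $\rho(J^*)=1-a$ of the plain iteration. The acceleration found there is therefore valid without any symmetry assumption.

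\section{Proximal Iteration}

The principal application in \cite{WT} is the {\em proximal iteration}, in which $f(x)=g(Ax+c)$ and a differentiable function $g:\mathbb{R}\to\mathbb{R}$ acts on each component. Here $J^*=QA$, where $Q$ is diagonal with entries $g'((Ax^*+c)_i)$. This matrix is usually not symmetric, but a weighted norm removes the polynomial factor when $Q$ is positive definite.

\begin{theorem}\label{thm:prox}
If $A$ is symmetric and $g'\ge0$, then the eigenvalues of $J^*$ are real. If in addition $Q$ is invertible and $0\le a<b$, then the worst-case form of (\ref{eq:claim}) holds with equality in the norm $x\mapsto\|Q^{-1/2}x\|$.
\end{theorem}

The first assertion is \cite[Theorem 2]{WT} without its full-rank hypothesis. Appendix D gives the argument, which is a standard symmetrization.

\section{Related Works}

Reciprocals of Chebyshev roots were used as step sizes by Young \cite{Young} for positive definite linear systems. His bound is the linear symmetric case of Theorem~\ref{thm}. Recent treatments include Agarwal, Goel and Zhang \cite[Theorem 3]{AGZ} and Takabe and Wadayama \cite{TW}; the latter also continues the study of nonlinear iterations. Zheng and Chen \cite{ZC} analyze polynomial acceleration of smooth maps with a manifold of fixed points. They allow nonsymmetric derivatives and obtain every rate above the spectral radius, with a prefactor. Corollary~\ref{cor} is a statement of this kind, and its proof passes to a contracting iterate as theirs does. The underlying principle is Ostrowski's theorem \cite[Section 10.1]{OR}.

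The analyses in \cite{WT,AGZ,TW,ZC} obtain the rate through the Chebyshev polynomial $C_T$. On that route one constructs $C_T$, locates its roots to identify $\beta$ with a shifted and normalized copy of it, bounds it on $[-1,1]$, and evaluates it outside $[-1,1]$ by a second formula. In Appendix A, one factorization replaces these four steps. The proof in \cite{WT} also carries Taylor remainders through a period by means of an auxiliary constant, and then multiplies the error ratios of successive periods. In Appendix B, the chain rule replaces both steps.

The tools themselves are old. The factorization of $u^{2T}+1$ goes back to Cotes and de Moivre, and Euler \cite{Euler} used such factorizations to write $\cos T\phi$ as a product. The estimate of matrix powers through a triangular form is that of Henrici \cite{Henrici}. The contribution of this paper is the shorter route, together with the corrected statement and the examples below.

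\section{Examples}\label{sec:ex}

\subsection{Linear fixed-point iteration}

Let $f(x)=J^*x$ and $x^*=0$, where
\begin{equation}
J^*=\frac12\begin{pmatrix}1&1&0\\0&1&0\\0&0&-1\end{pmatrix}.
\end{equation}
Since $4\|J^*x\|^2=(x_1+x_2)^2+x_2^2+x_3^2\le3\|x\|^2$, the map is a contraction. All hypotheses of \cite{WT} hold, with $a=1/2$, $b=3/2$ and $\lambda_-=1/2$.

The standard basis vectors satisfy $Be_1=ae_1$ and $Be_2=ae_2-\frac12e_1$. Hence $Pe_1=se_1$ and $Pe_2=se_2-\frac12\beta'(a)e_1$. Differentiating (\ref{eq:beta}) twice at $\phi=0$ gives $\frac12\beta'(a)=-sT^2$. It follows that $P^\ell e_2=s^\ell(e_2+\ell T^2e_1)$, and so, for every $\delta>0$,
\begin{equation}
R_\ell(\delta e_1)=s^\ell,\qquad
R_\ell(\delta e_2)=s^\ell\sqrt{1+\ell^2T^4}.
\end{equation}
For every $T$ and $\ell$, the limit in (\ref{eq:claim}) thus fails to exist and the worst-case form is false. As $s^{-\ell}P^\ell$ is unbounded in $\ell$, neither a constant prefactor nor a change of norm restores the bound for all $\ell$.

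\subsection{Nonlinear fixed-point iteration}

The Euclidean worst-case form can also fail for proximal iterations. Take $g=\tanh$ and
\[
A=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
x^*=\begin{pmatrix}0\\ \sqrt3/2\end{pmatrix},
\]
and set $c:=\tanh^{-1}(x^*)-Ax^*$. Then $f$ fixes $x^*$ and is $\frac12$-Lipschitz. We have $Q=\mathrm{diag}(1,1/4)$, so $J^*=QA$ has eigenvalues $\pm1/4$ and norm $1/2$. For $T=1$ we get $\omega_0=1$ and $P=J^*$. Therefore $\limsup R_1=1/2$, whereas $s=1/4$.

\section{Conclusion}

The local convergence rate of the Chebyshev inertial iteration follows from the factorization of $u^{2T}+1$, the chain rule, and a triangular form of the Jacobian. The rate $s^{1/T}$ of \cite{WT} is valid for every Jacobian satisfying (H). The worst-case Euclidean bound $s^\ell$ holds for all $\ell$ exactly when $\|P\|=\rho(P)$, and it always holds up to a polynomial factor.

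\begin{thebibliography}{9}

\bibitem{WT}
T.~Wadayama and S.~Takabe, ``Chebyshev inertial iteration for accelerating fixed-point iterations,'' arXiv:2001.03280, 2020.

\bibitem{Young}
D.~Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' {\em J. Math. and Phys.}, vol.~32, pp.~243--255, 1953.

\bibitem{AGZ}
N.~Agarwal, S.~Goel, and C.~Zhang, ``Acceleration via fractal learning rate schedules,'' arXiv:2103.01338, 2021.

\bibitem{TW}
S.~Takabe and T.~Wadayama, ``Convergence acceleration via Chebyshev step: Plausible interpretation of deep-unfolded gradient descent,'' arXiv:2010.13335, 2020.

\bibitem{ZC}
D.~Zheng and S.~Chen, ``Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions,'' arXiv:2610.06150, 2026.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, {\em Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

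\bibitem{Euler}
L.~Euler, ``Quomodo sinus et cosinus angulorum multiplorum per producta exprimi queant,'' {\em Opuscula Analytica}, vol.~1, pp.~353--363, 1783.

\bibitem{Henrici}
P.~Henrici, ``Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices,'' {\em Numer. Math.}, vol.~4, pp.~24--40, 1962.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, {\em Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma 1}

The $2T$ distinct numbers $-e^{\pm i\theta_k}$ are the roots of $u^{2T}+1$, so $u^{2T}+1=\prod_{k=0}^{T-1}(u^2+2u\cos\theta_k+1)$. Dividing by $u^T$ and putting $u=e^w$, we get
\begin{equation}\label{eq:cotes}
\prod_{k=0}^{T-1}2(\cosh w+\cos\theta_k)=2\cosh Tw,\quad w\in\mathbb{C}.
\end{equation}
For $\lambda=\lambda_+-\lambda_-\cos\phi$, the definition (\ref{eq:omega}) gives
\[
1-\omega_k\lambda=\frac{\cos\phi+\cos\theta_k}{\cosh\alpha+\cos\theta_k}.
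\]
Thus (\ref{eq:beta}) is the quotient of the cases $w=i\phi$ and $w=\alpha$ of (\ref{eq:cotes}). As $\phi$ runs from $0$ to $\pi$, the point $\lambda$ runs from $a$ to $b$, which gives the last assertion. \hfill$\square$

\subsection{Proof of Theorem 1}

Each $S^{(k)}$ fixes $x^*$ and has Jacobian $I-\omega_kB$ there. By the chain rule, the map $x^{(0)}\mapsto x^{(\ell T)}$ has Jacobian $P^\ell$ at its fixed point $x^*$. Hence
\[
R_\ell(x^*+\delta v)\to\|P^\ell v\|\quad(\delta\downarrow0),
\]
uniformly over unit vectors $v$. The maximum of the right-hand side is $\|P^\ell\|$. If $Bv=av$, its value is $\beta(a)^\ell=s^\ell$. This proves (\ref{eq:exact}).

A real matrix with real eigenvalues is upper triangular in some orthonormal basis of $\mathbb{R}^n$ (Schur's theorem \cite[Theorem 2.3.1]{HJ}). In such a basis for $B$, we have $P=D+N$, where $N$ is strictly upper triangular and $D$ is diagonal, with the values of $\beta$ at the eigenvalues of $B$ as entries. Lemma~\ref{lem} gives $\rho(P)=\|D\|=s$. Put $\nu:=\|N\|/s$. If $J^*$ is symmetric, then so is $P$, and $\nu=0$.

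Expand $(D+N)^\ell$ into products of $D$'s and $N$'s. A product containing $n$ or more factors $N$ vanishes, because $D$ preserves the span of the first $j$ basis vectors and $N$ maps it into the span of the first $j-1$. Therefore
\[
\|P^\ell\|\le s^\ell\sum_{j=0}^{n-1}\binom{\ell}{j}\nu^j\le s^\ell(1+\nu\ell)^{n-1},
\]
where the last step uses $\binom{\ell}{j}\le\ell^j$. \hfill$\square$

\subsection{Proof of Corollary 1}

Since $s<q^T$, we can fix $\ell$ with $(1+\nu\ell)^{n-1}s^\ell<q^{\ell T}$. Put $m:=\ell T$. By Theorem~\ref{thm}, there is $\epsilon>0$ such that
\begin{equation}\label{eq:block}
\|x^{(m)}-x^*\|\le q^m\|x^{(0)}-x^*\|
\end{equation}
whenever $\|x^{(0)}-x^*\|\le\epsilon$. The maps $x^{(0)}\mapsto x^{(j)}$ fix $x^*$ and are differentiable there. After decreasing $\epsilon$, we can thus choose $K$ with
\begin{equation}\label{eq:rest}
\|x^{(j)}-x^*\|\le Kq^j\|x^{(0)}-x^*\|,\quad 0\le j<m,
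\end{equation}
on the same ball. By (\ref{eq:block}), $m$ steps map this ball into itself, and the factors repeat after $m$ steps. For $k=rm+j$ with $0\le j<m$, apply (\ref{eq:block}) $r$ times and then (\ref{eq:rest}). \hfill$\square$

\subsection{Proof of Theorem 2}

Let $V:=Q^{1/2}$. For square matrices $X$ and $Y$ of the same size, $XY$ and $YX$ have the same eigenvalues \cite[Theorem 1.3.22]{HJ}. So $J^*=V(VA)$ has the eigenvalues of the symmetric matrix $VAV$, and these are real.

If $Q$ is invertible, the points $V^{-1}x^{(k)}$ form the Chebyshev inertial iteration of the map $y\mapsto V^{-1}f(Vy)$. Its Jacobian at $V^{-1}x^*$ is $VAV$, so Theorem~\ref{thm} applies with the same $a,b$ and with $\nu=0$. \hfill$\square$

\end{document}
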